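# Entrywise Penalties Alone Make Linearized ADMM a Polynomial-Time Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable Linearized ADMM (D-LADMM) unrolls Linearized ADMM (LADMM) and gives every coordinate of every layer its own penalty. How much this freedom can gain has remained unclear, because the known rates depend on error-bound constants that can be exponentially bad. We prove that the gain is exponential. For the $\ell_1$–$\ell_1$ problem, which is as hard as linear programming, we construct one schedule of entrywise penalties that brings the duality gap and the constraint violation below $\varepsilon$ in a number of layers polynomial in the dimensions and $\log(1/\varepsilon)$. No error bound or condition number enters. The weights and activations remain those of LADMM, and every layer obeys the classical step-size condition. The schedule sees one dense column of the dictionary, such as a constant column, and is independent of the other columns and of the input. Conversely, penalties that are constant, or of bounded total variation, need $\Omega(1/\varepsilon)$ layers even when they are tuned to a dictionary with three columns. The upper bound is proved by emulation: the penalties make a few Lagrange multipliers read the instance and run a polynomial-time algorithm on it.

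## 1. Introduction

Learning-based optimization turns a classical iteration into a network and chooses its parameters layer by layer. The resulting networks often need far fewer layers than the original method needs iterations. A theory of this approach should say how large the saving can be, and which parameters are able to produce it.

For linearly constrained problems, the question was raised by Xie et al. (2019). Their D-LADMM frees three ingredients of LADMM (Lin et al., 2011): the adjoint matrix, the proximal operators, and the penalties, which may differ from entry to entry. The problem on which they test it is
$$
\min_{z,e}\ \mu\|z\|_1+\|e\|_1\quad\text{s.t.}\quad Az+e=x. \tag{1}
$$
In their denoising experiment, 15 trained layers match 1,500 iterations of LADMM.

Their theory shows that convergent parameters exist, and that the rate is linear under an error bound condition. These parameters are selected for the given input and tend to constants, and the rate depends on the error-bound constant. The comparison with LADMM concerns a single step. It also assumes a bijective proximal operator, which excludes (1). Two questions are therefore left open:

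1. Can one set of parameters, shared by all inputs, remove the dependence on conditioning that limits LADMM?
2. If so, must the weights and activations change, or do the entrywise penalties suffice?

We show that the penalties suffice, and that they hardly need to know the dictionary. Our contributions are as follows.

- We construct a schedule with which unmodified LADMM solves every instance of (1) to accuracy $\varepsilon$ in polynomially many layers (Theorem 1). It depends only on the dimensions, $\mu$, $\varepsilon$ and one dense column of $A$. After a simple padding, it applies to every dictionary and decides linear feasibility (Corollary 1).
- We prove that a schedule with $K$ layers and total logarithmic variation $V$ must satisfy $K\exp(V)\ge 1/(12\varepsilon)$, even if it is tuned to the dictionary (Theorem 2). Layer-dependent penalties are thus exponentially stronger than the best fixed diagonal preconditioner.

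As far as we know, no first-order method with step sizes fixed in advance was previously known to solve linear programs in polynomially many iterations. The schedule works by making the layers emulate the ellipsoid method. The result describes the power of the architecture, and we do not propose the schedule as a practical solver.

Section 2 discusses earlier work. Section 3 describes the operations that penalties can trigger. Section 4 states the lemmas and theorems, whose proofs are in the Supplementary Material.

## 2. Related Work

Unrolling goes back to Gregor and LeCun (2010). Chen et al. (2018) prove a linear rate for unrolled soft thresholding with sparse signals and an incoherent dictionary. For constrained problems, Li et al. (2024) show that an unrolled network can reproduce the primal-dual hybrid gradient method (PDHG). Tian et al. (2026) obtain a one-step improvement for a reparameterized LADMM, like that of Xie et al. (2019). Lin et al. (2026) prove convergence of ADMM with learned diagonal parameters whose relative changes are summable. Theorem 2 limits what a bounded sum of such changes can achieve for LADMM.

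Predetermined step sizes can accelerate gradient descent by a polynomial factor (Altschuler and Parrilo, 2023). For smooth convex problems, methods with predetermined coefficients need $\Omega(\varepsilon^{-1/2})$ iterations even in fixed dimension (Arjevani and Shamir, 2016).

For linear programming, restarted PDHG converges linearly at a rate governed by a Hoffman constant (Applegate et al., 2023) or by level-set geometry (Xiong and Freund, 2026). Cole et al. (2024) obtain a bound polynomial in the circuit imbalance of the constraint matrix. These quantities can be exponential in the input size. Rescaling algorithms such as that of Dunagan and Vempala (2008) are polynomial, but they compute their rescalings from the iterates.

Optimization dynamics have been used to emulate computation before. Examples are the simplex method (Disser and Skutella, 2019), online gradient descent (Chatziafratis et al., 2019) and network training (Abbe and Sandon, 2020). There the program is placed in the instance, the data or the network. Here the instance is arbitrary, and only the step sizes are ours to choose.

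Lemma 4.3 combines known devices. These are the piecewise-affine simulation of Turing machines (Koiran et al., 1994; Siegelmann and Sontag, 1995), bit extraction (Bartlett et al., 1998), and medians over shifted grids (Lu et al., 2021).

**Table 1. Notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $A_j$, $A_{ij}$ | column $j\in\{0,\dots,d\}$ of $A$, and its entries | $a$ | the column $A_0$ |
| $S_\tau$ | soft thresholding at level $\tau$ | $\Pi$ | entrywise clipping to $[-1,1]$ |
| $\circ$ | entrywise product (quotients are entrywise too) | $y_+$ | $\max\{y,0\}$ |
| $\mathbf 1$, $\chi_i$ | all-ones vector, $i$-th unit vector | $\lVert w\rVert_\beta^2$ | $\sum_i\beta_iw_i^2$ |
| $r$ | $Az-x$ | $t$ | $Az+e-x$ |
| $F(z)$ | $\mu\lVert z\rVert_1+\lVert Az-x\rVert_1$ | $d^*$ | dual function of (1) |

## 3. D-LADMM with Penalties Only

Let $A\in\mathbb R^{m\times(d+1)}$. We take the model analyzed by Xie et al. (2019) and keep all its weight matrices equal to $A$. For problem (1), layer $k$ is
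$$
\begin{aligned}
z^{k+1}&=S_{\mu/\theta^k}\big(z^k-A^\top(\lambda^k+\beta^k\circ t^k)/\theta^k\big),\\
e^{k+1}&=S_{1/\beta^k}\big(x-Az^{k+1}-\lambda^k/\beta^k\big),\\
\lambda^{k+1}&=\lambda^k+\beta^k\circ t^{k+1}.
\end{aligned}\tag{2}
$$
A *schedule* is a list of positive vectors $\theta^k\in\mathbb R^{d+1}$ and $\beta^k\in\mathbb R^m$ for $0\le k<K$. Constant scalars give LADMM. A matrix of inputs is processed column by column with the same schedule.

Eliminating $e^{k+1}$ gives
$$
\lambda^{k+1}=\Pi(\lambda^k+\beta^k\circ r^{k+1}),\qquad t^{k+1}=(\lambda^{k+1}-\lambda^k)/\beta^k. \tag{3}
$$
So (2) is also a variable-step form of diagonally preconditioned PDHG (Pock and Chambolle, 2011). If $\lambda^k\in[-1,1]^m$, then $|t_i^{k+1}|\le|r_i^{k+1}|$. Moreover, $t_i^{k+1}=r_i^{k+1}$ whenever row $i$ is not clipped.

### 3.1. Warm-Up: Multipliers as Memory

Suppose that $a>0$, and put
$$
u=a\circ\lambda,\qquad p=\sum_iu_i,\qquad \phi=S_\mu(p).
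$$
If $z_0=0$, a long step of size $R$ in that coordinate gives $z_0\approx-R\phi$. Column $a$ then dominates the residual. Penalties of order $1/R$ in the next layer move $u$ by $-\phi b$, for any chosen $b\ge0$, almost regardless of the rest of the instance. If this reverses the sign of $p$, a third layer can threshold $z_0$ back to zero.

Now store small numbers in $u$, as a perturbation with sum zero. They do not affect $\phi$, so they can be carried to the boundary of the box, where clipping rectifies or erases one of them. The amount removed appears in $\phi$, and the next layers can distribute it to other rows. This gives both the linear maps and the activation of a small ReLU network.

### 3.2. Moves and Programs

We describe the construction at two levels. The first consists of exact *moves* on a pair $(z,\lambda)$. Coordinates that are not mentioned stay fixed.

- **Primal**$(\tau)$, with $\tau>0$: $z_0\leftarrow S_{\tau\mu}(z_0-\tau p)$.
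- **Dual**$(b)$, with $b\ge0$: $\lambda\leftarrow\Pi(\lambda+b\circ r)$.
- **Push**$(b,c)$, with $b\ge0$ and $c>0$: replace $u$ by $u-\phi b$, clipped to $\prod_i[-a_i,a_i]$.
- A **writing push** also has a row $i$, a column $j\ge1$ and a gain $\gamma>0$. It acts as a push, except that $\lambda_i\leftarrow-\operatorname{sign}\phi$ and $z_j\leftarrow z_j+\gamma A_{ij}\phi$.

Here $\phi$ is evaluated before the move. A sequence of moves from $(z,\lambda)=(0,\mathbf 1)$ is *$\Lambda$-legal* on an instance if the following hold.

- **(L1)** The number $\Lambda\ge2$ bounds $m$, $d$, $\mu^{\pm1}$ and every $1/a_i$. It also bounds all of $\tau^{\pm1},c^{\pm1},\gamma^{\pm1},\|b\|_\infty$ and $\|z\|_\infty$ along the sequence.
- **(L2)** Every push starts with $z_0=0$ and satisfies $|\phi+cp^+|\le c\mu/2$, where $p^+$ is the value of $p$ after the push.
- **(L3)** Every writing push starts with $|\phi|\ge1/\Lambda$ and $|\lambda_i+\operatorname{sign}\phi|\ge1/\Lambda$.

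The second level consists of *programs*. A program acts on $z$ and on twelve real registers $y_1,\dots,y_{12}$, all initially zero. It is a fixed list of instructions of four kinds:

1. $y_l\leftarrow c_0+\sum_kc_ky_k$, with rational coefficients;
2. $y_l\leftarrow(y_l)_+$;
3. $y_l\leftarrow r_i$ (read);
4. $z_j\leftarrow z_j-A_{ij}y_l$ and then $y_l\leftarrow0$, where $j\ge1$ (write).

The *size* of a program is the number of instructions plus the total bit length of the coefficients. The text of a program contains no entry of $x$ or of $A_1,\dots,A_d$.

## 4. Convergence Analysis

### 4.1. Settings

Fix rational data $\mu>0$, $\varepsilon\in(0,1)$ and $a\in[-1,1]^m$. Let $L$ be $m+d$ plus their total bit length. An *instance* is any real pair $A\in[-1,1]^{m\times(d+1)}$, $x\in[-1,1]^m$ with $A_0=a$. All polynomials denoted by $\operatorname{poly}$ are absolute.

**Assumption 1.** The column $a$ has no zero entry, and $\|a\|_1\ge\mu+20\|a\|_\infty$.

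For comparison, a column with $\|a\|_1<\mu$ is never used by an optimal solution. The assumption holds for an intercept $a=\mathbf 1$ when $m\ge\mu+20$. It also holds for the normalized constant atom of $16\times16$ patches with $\mu=0.5$.

The iteration starts from
$$
z^0=0,\qquad e^0=0,\qquad\lambda^0=\operatorname{sign}(a). \tag{4}
$$
Negating row $i$ of $A$, $x$, $e$ and $\lambda$ leaves (2) invariant, so we assume $a>0$.

A schedule is *admissible* for $A$ if
$$
D_k=\operatorname{Diag}(\theta^k)-A^\top\operatorname{Diag}(\beta^k)A\succ0\quad\text{for all }k.
$$
This is the classical step-size condition. It places each layer in the parameter set $\mathcal S(\sigma,A)$ of Xie et al. (2019), for every $\sigma\ge0$.

Their analysis uses the block-diagonal metric $H_k$ with blocks $D_k$, $\operatorname{Diag}(\beta^k)$ and $\operatorname{Diag}(1/\beta^k)$. Let $V_k\ge0$ be the least number with $H_{k+1}\preceq\exp(V_k)H_k$. We call $V=\sum_{k=0}^{K-2}V_k$ the *variation* of the schedule.

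Finally, $d^*(\lambda)=-\langle x,\lambda\rangle$ when $\|\lambda\|_\infty\le1$ and $\|A^\top\lambda\|_\infty\le\mu$, and $d^*(\lambda)=-\infty$ otherwise.

### 4.2. Basic Properties

Assumption 1 is in force throughout this subsection. The first lemma passes from moves to actual layers.

**Lemma 4.1.** *Given $N$ moves with rational parameters, an integer $\Lambda$ and a rational $\eta\in(0,1)$, one can compute in polynomial time a schedule of at most $3N$ layers with the following properties. On every instance on which the moves are $\Lambda$-legal, $D_k\succeq\frac12\operatorname{Diag}(\theta^k)$ for all $k$, and the final pair $(z^K,\lambda^K)$ is within $\eta$ of the result of the moves in the maximum norm. If the last move is* Dual$(b)$*, then $\beta^{K-1}\ge b$.*

The next lemma is the core of the construction.

**Lemma 4.2.** *Given a program of size $\ell$, one can compute in time $\operatorname{poly}(\ell,L)$ a rational $\kappa>0$, an integer $\Lambda$ and a sequence of moves that is $\Lambda$-legal on every instance. The moves produce the same $z$ as the program. They end with $p=-\mu-\kappa y_1$, where $y_1$ is the final value of the first register.*

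A program can load the residuals $r_i$ and the entries of $G_j=A_jA_j^\top$ for $1\le j\le d$. Collect these $n=m+dm^2$ numbers in a vector $\xi$. Rounding $\xi$ is discontinuous, whereas programs are continuous. The third lemma overcomes this mismatch.

**Lemma 4.3.** *Fix a Turing machine. Given a string $\mathsf s$ and positive integers $P,T,Y$, one can construct, in time polynomial in $n,|\mathsf s|,P,T,\log Y$, a list of instructions that leaves $z$ unchanged and has the following property.*

*Let $\|\xi\|_\infty\le Y$, and let $\mathcal I$ be an interval. Suppose that, given $\mathsf s$ and any vector $\tilde\xi$ with entries in $4Y2^{-P}\{0,\dots,2^P-1\}-Y$ such that $\|\tilde\xi-\xi\|_\infty\le4Y2^{-P}$, the machine halts within $T$ steps and returns a number in $\mathcal I$ in a prescribed fixed-point format. Then the instructions end with $y_1\in\mathcal I$.*

It remains to choose what to compute. The columns $A_j$ are visible only up to sign, and every write changes the residual through which $x$ is read. We use a smoothed dual problem that is compatible with both facts. Set
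$$
\nu=\frac{\varepsilon}{16m},\qquad\mu_1=(1-\nu)\mu,\qquad\Gamma=\frac{128m^2}{\mu^6\nu^2},\qquad\psi(s)=\frac\Gamma4(s-\mu_1^2)_+^2 .
$$
Let $\hat\lambda$ be the minimizer over $[-1,1]^m$ of the strongly convex function
$$
\Phi(\lambda)=\langle x,\lambda\rangle+\frac\nu2\|\lambda-\mathbf 1\|_2^2+\sum_{j=0}^d\|A_j\|_2^2\,\psi\big((A_j^\top\lambda)^2\big), \tag{5}
$$
and define
$$
\hat z_j=-\Gamma\|A_j\|_2^2\big((A_j^\top\hat\lambda)^2-\mu_1^2\big)_+A_j^\top\hat\lambda . \tag{6}
$$

**Lemma 4.4.** *On every instance, $\hat\lambda=\Pi\big(\mathbf 1+(A\hat z-x)/\nu\big)$, and*
$$
\|A^\top\hat\lambda\|_\infty\le(1-\nu/2)\mu,\qquad\|\hat z\|_1\le2m/\mu,\qquad F(\hat z)+\langle x,\hat\lambda\rangle\le6m\nu .
$$

**Lemma 4.5.** *For $\eta\in(0,1)$, one can construct in time $\operatorname{poly}(L,\log(1/\eta))$ a program that ends, on every instance, with $\sum_{j\ge1}|z_j-\hat z_j|\le\eta$ and $|y_1-\hat z_0|\le\eta$.*

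### 4.3. Main Results

**Theorem 1 (A universal schedule of polynomial depth).** *Under Assumption 1, one can compute from $(d,a,\mu,\varepsilon)$, in time $\operatorname{poly}(L)$, a rational schedule with $K\le\operatorname{poly}(L)$ layers that has the following properties on every instance. The schedule is admissible, and its variation is at most $\operatorname{poly}(L)$. The last iterate of (2), started from (4), satisfies*
$$
0\le F(z^K)-d^*(\lambda^K)\le\varepsilon,\qquad\|Az^K+e^K-x\|_1\le\varepsilon,
$$
$$
\big|\,\mu\|z^K\|_1+\|e^K\|_1-d^*(\lambda^K)\,\big|\le\varepsilon .
$$

In particular, $\lambda^K$ is exactly dual feasible and certifies that $z^K$ is $\varepsilon$-optimal. The last expression is the unsupervised training loss of Xie et al. (2019). One choice of penalties makes it small on all inputs at once.

**Corollary 1 (Arbitrary dictionaries and linear programming).** *Let $A\in[-1,1]^{m\times d}$ and $x\in[-1,1]^m$ be arbitrary, and let $0<\mu\le m$. Append $m+20$ zero rows to $A$ and $x$, and then prepend a column of ones to $A$. On the padded instance, a schedule of polynomial length that depends only on $(m,d,\mu,\varepsilon)$ makes $(z^K_1,\dots,z^K_d)$ an $\varepsilon$-minimizer of the original objective $F$.*

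*Consequently, feasibility of an integer system $Cv\le b$ can be decided by polynomially many iterations of (2), with a schedule that depends only on the dimensions and encoding length of the system.*

The restriction on $\mu$ is harmless, since $z=0$ is optimal when $\mu>m$. We next show that strong variation across layers is necessary.

**Theorem 2 (Slowly varying penalties are exponentially slower).** *Let $m=21$, $d=2$, $a=\mathbf 1$, $0<\mu\le1$ and $0<\varepsilon\le1/4$, so that Assumption 1 holds. There are a dictionary $A$ and two inputs with the following property. Take any starting point and any admissible schedule, both of which may depend on $A$. If $F(z^K)\le\min F+\varepsilon$ for both inputs, then*
$$
K\exp(V)\ge\frac1{12\varepsilon}.
$$

Constant entrywise penalties have $V=0$. On this family they need $\Omega(1/\varepsilon)$ layers, while Theorem 1 uses $\operatorname{poly}(\log(1/\varepsilon))$ layers for fixed rational $\mu$. Any schedule of polylogarithmic depth must have $V\ge(1-o(1))\log(1/\varepsilon)$. The variation in Theorem 1 is therefore optimal up to a polynomial in $\log(1/\varepsilon)$.

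### 4.4. Discussions

First, Theorem 1 is consistent with the known lower bounds. Oracle bounds for bilinear saddle-point problems (Ouyang and Xu, 2021) require the dimension to exceed the number of iterations. The bound of Arjevani and Shamir (2016) uses quadratic objectives, on which the iterates are low-degree polynomials in the data. Clipping destroys this structure, so here nonsmoothness is what makes acceleration possible.

Second, the theorem bears on what can be proved about unrolled solvers. No superpolynomial depth lower bound holds on these instances for an architecture that contains (2) and (4). Also, the mere existence of fast admissible parameters cannot explain the speed of trained networks, because admissible parameters can already emulate general computation. An explanation has to restrict the parameters further, for example through $V$.

Third, the result has limits. The polynomial has a large degree. The penalties span an exponential range, and the arithmetic needs polynomially many bits. The starting point and the horizon are prescribed, and intermediate iterates can be far from optimal. We do not claim that gradient-based training finds the schedule.

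## 5. Conclusion

With its weights and activations left untouched, D-LADMM solves the $\ell_1$–$\ell_1$ problem, and hence linear programming, at polynomial depth. A single schedule of entrywise penalties serves all instances, whereas slowly varying penalties are exponentially slower. We do not know whether scalar penalties, or entrywise penalties in a polynomial range, can achieve the same depth.

# Supplementary Material

## A. Proofs for Section 4

### A.1. Proof of Lemma 4.1

Let $R$ be a large integer. Unless stated otherwise, a layer uses the default values
$$
\theta_j=R^2,\qquad\beta_i=R^{-2}.
$$
In this proof $O(\cdot)$ hides a fixed power of $\Lambda$. Suppose that before a move the actual pair is within $\Delta$ of the exact pair. Put $\Delta'=\Delta+1/R$, and assume that $\Delta'$ is smaller than a suitable fixed power of $1/\Lambda$. The symbols $\phi$ and $p^+$ refer to the exact move.

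By (3) and (4), we always have $|t_i|\le|r_i|$. Thus $t=O(1)$ at the start of a move. In all the layers below, $z$, $r$ and $t$ are $O(R)$, and $\beta=O(1)$. By (2) and (3), any coordinate of $z$ or $\lambda$ whose own parameter has the default value changes by $O(1/R)$.

For Primal$(\tau)$, use one layer with $\theta_0=1/\tau$. For Dual$(b)$, use one layer with $\beta=b+R^{-2}\mathbf 1$. Thresholding and clipping are 1-Lipschitz, so the new error is $O(\Delta')$ in both cases.

A push uses three layers.

*Layer 1.* Set $\theta_0=1/R$. The exact $z_0$ is zero, and $S_{R\mu}(Rs)=RS_\mu(s)$. Hence the layer ends with
$$
z_0=-R\big(\phi+O(\Delta')\big),\qquad r=-R\big(\phi a+O(\Delta')\big). \tag{7}
$$

*Layer 2.* Set $\beta_l=b_l/(Ra_l^2)+R^{-2}$ for all $l$. The estimates (7) remain valid, so $u_l$ moves by $a_l\beta_lr_l=-\phi b_l+O(\Delta')$ before it is clipped.

For a writing push, modify this layer by setting $\beta_i=1$ and $\theta_j=Ra_i/\gamma$. In Layer 1, the multiplier $\lambda_i$ moved by $O(1/R)$ towards $-\operatorname{sign}\phi$. By (L3) it was not clipped, so $t_i=r_i$ at the start of Layer 2. Since $\beta_lt_l=O(1)$ for $l\ne i$, the coordinate $z_j$ changes by
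$$
-\frac{\gamma}{Ra_i}\big(A_{ij}r_i+O(1)\big)=\gamma A_{ij}\phi+O(\Delta').
$$
This change is $O(1)$, so (7) still holds. By (L3), $|r_i|\ge2$ and $r_i$ has the sign of $-\phi$. Therefore $\lambda_i$ becomes $-\operatorname{sign}\phi$.

*Layer 3.* Set $\theta_0=1/(cR)$. The threshold for $z_0$ is $cR\mu$, and its argument is $-R(\phi+cp^++O(\Delta'))$. By (L2), $z_0$ becomes exactly zero.

Thus there is a fixed power $C$ of $\Lambda$ such that each move turns an error $\Delta$ into an error at most $C\Delta'$, provided $C\Delta'\le1$. Choose $R=\lceil(2C)^{N+1}/\eta\rceil$. By induction, $\Delta'\le(2C)^k/R$ after $k$ moves. This verifies the proviso and gives the required accuracy.

In every layer, $\max_i\beta_i/\min_j\theta_j=O(1/R)$, and $\|A\|^2\le m(d+1)$. Enlarging $C$ if necessary gives $D_k\succeq\frac12\operatorname{Diag}(\theta^k)$. Finally, $R$ has polynomial bit length. ∎

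### A.2. Proof of Lemma 4.2

Put
$$
\alpha=\max_ia_i,\qquad\alpha_0=\min_ia_i,\qquad\omega=1-\frac{\min\{\mu,\alpha\}}{\|a\|_1}.
$$
Then $19/20\le\omega<1$ and $\omega\|a\|_1>\mu$.

Fourteen *storage rows* hold the twelve registers, one spare register and a balancing entry. We identify a register with its row, and denote the balancing row by $*$. Between operations we maintain
$$
z_0=0,\qquad u=\omega a+\delta,\qquad\sum_i\delta_i=0. \tag{8}
$$
Here $\delta_l=\kappa y_l$ for each register, and $\delta$ vanishes outside the storage rows.

When $\phi$ is a known nonzero constant, a push can translate $u$ by any prescribed vector whose entries are zero or have the sign of $-\phi$. Two such pushes lead from the initial $u=a$ to $-a$ and then to $\omega a$. Both satisfy (L2) with $c=-\phi/p^+$. This establishes (8).

**Step 1: a cycle of four pushes.** Let $I$ consist of the storage rows and at most one more row. Choose one of the following events at a row $l\in I$. It changes $\delta$ into $\delta'$ in that row only.

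- *Rectify:* $\delta'_l=(\delta_l)_+$.
- *Erase:* $\delta'_l=0$.
- *Increment:* $\delta'_l=\delta_l+\kappa$.
- *Read:* $\delta'_l=\delta_l+\kappa r_l$.

Choose also a rational vector $v$, supported on $I$, with $\sum_iv_i=1$. For the first two events we require $v_l=0$. We show that four pushes, together with one dual move for a read, realize
$$
\delta\ \longmapsto\ \delta'-sv,\qquad s=\sum_i\delta'_i, \tag{9}
$$
whenever $\kappa$, $\delta$ and $\delta'$ are small enough.

Let $v'=v_+$ and $B=\|v'\|_1\ge1$. Write $v=v'-(B-1)v''$, where $v''\ge0$ has sum one. If $B=1$, take $v''=v'$. Put $h=\alpha_0/(4B)$, and assume that $\kappa$, $\|\delta\|_1$ and $\|\delta'\|_1$ are at most $h/2$.

Since $|I|\le15$, the entries $a_i$ outside $I$ sum to at least $\mu+5\alpha$. Split these rows greedily into sets $J_1$ and $J_2$ whose sums satisfy
$$
\mu+\alpha\le M_1\le\mu+2\alpha,\qquad M_2\ge3\alpha .
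$$
Any one prescribed row outside $I$ can be placed in $J_1$.

Define a vector $q$ as follows. On $I$ it is zero, except that $q_l=-a_l$ for the events Rectify and Erase. Let $Q=\sum_{i\in I}q_i\in[-\alpha,0]$, and set
$$
q_i=\Big(1-\frac{2\mu+h}{M_1}\Big)a_i\quad(i\in J_1),\qquad
q_i=\frac{\mu-M_1-Q}{M_2}\,a_i\quad(i\in J_2).
$$
The first factor lies in $[-1,\omega]$ and the second in $[-1,0]$. Hence $-a\le q\le\omega a$. Also $\sum_iq_i=-\mu-h$.

*Push 1.* By (8), $\phi=\omega\|a\|_1-\mu$ is a known positive constant. Translate by $q-\omega a$. For Erase, translate row $l$ by a further $-a_l$. For Increment, shorten its downward translation by $\kappa$. For Read, follow the push with Dual$(\kappa\chi_l/a_l)$. In all four cases, clipping gives $u=q+\delta'$.

*Push 2.* Now $\phi=s-h\le-h/2$. Take $b=v'$ on $I$, $b_i=4\alpha/h$ on $J_1$, and $b=0$ on $J_2$. The rows of $J_1$ saturate at $a_i$, which raises their sum by exactly $2\mu+h$. The rows of $I$ move by $(h-s)v'$. Hence $p^+=\mu+Bh-(B-1)s$.

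*Push 3.* Now $\phi=Bh-(B-1)s\ge h$. Take $b=v''$ on $I$ and $b_i=4\alpha/h$ elsewhere. All rows outside $I$ saturate at $-a_i$.

A row of $I$ that moves in Push 2 or Push 3 has $q_i=0$. Its absolute value stays below $h/2+3Bh<\alpha_0$, so it is not clipped. On $I$ we therefore have
$$
u=q+h(v'-Bv'')+(\delta'-sv).
$$
The last two terms each have sum zero. Thus $p^+=Q-M_1-M_2<-\mu$.

*Push 4.* Again $\phi$ is a known constant, now negative. The vector $u-(\delta'-sv)$ is known, and it is entrywise at most $\omega a$. Translate it to $\omega a$. This proves (9).

The values of $\phi$ and $p^+$ in the four pushes are as follows. For a Read, the term $s$ in the first line is absent.

| Push | $\phi$ | $p^+$ |
|---|---|---|
| 1 | $\omega\lVert a\rVert_1-\mu$ | $-\mu-h+s$ |
| 2 | $s-h$ | $\mu+Bh-(B-1)s$ |
| 3 | $Bh-(B-1)s$ | $Q-M_1-M_2$ |
| 4 | $Q-M_1-M_2+\mu$ | $\omega\lVert a\rVert_1$ |

At $s=0$, the two entries in each line are nonzero and have opposite signs. Let $c$ be the value of $-\phi/p^+$ there. Then $|\phi+cp^+|\le(1+c)B|s|$, so (L2) holds when
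$$
|s|\le\frac{c\mu}{2(1+c)B}. \tag{10}
$$

**Step 2: the instructions.** Rectify with $v=\chi_*$ is instruction 2.

Erase has $s=-\delta_l$. It performs a *transfer*: it adds $v_ky_l$ to every other register $y_k$, and sets $y_l=0$. The coefficients $v_k$ are arbitrary, since $v_*$ can be chosen to make their sum one.

For instruction 1, transfer $y_l$ to the empty spare register, and transfer it back with coefficient $c_l$. For each $k\ne l$, transfer $y_k$ to the spare, and then transfer the spare to $y_k$ and $y_l$ with coefficients $1$ and $c_k$. Finally, Increment the spare with $v=\chi_*$, and transfer it to $y_l$ with coefficient $c_0$.

For instruction 3, first set $y_l=0$. Then include row $i$ in $I$, and Read it with $v=\chi_i-\chi_l+\chi_*$. By (9), $\delta$ changes by $\kappa r_i(\chi_l-\chi_*)$.

For instruction 4, we first ensure that $i$ is not a storage row. If it is, Erase it with $v=\chi_{i'}$ for a free row $i'$, which then takes over its role. Now Erase register $l$ with $v=\chi_*$ and $i\in J_1$, so that $B=1$. Make Pushes 2 and 3 writing pushes, with row $i$, column $j$ and gain $1/\kappa$. Their action on $u$ is unchanged, because row $i$ saturates in both. Together they change $z_j$ by
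$$
\kappa^{-1}A_{ij}\big((s-h)+h\big)=-A_{ij}y_l .
$$
For (L3), note that $|\phi|\ge h/2$ in both pushes. The quantity $|\lambda_i+\operatorname{sign}\phi|$ equals $(2\mu+h)/M_1$ in Push 2 and $2$ in Push 3.

After the last instruction, perform Push 1 alone, erasing register 1 and using $h=0$ in the definition of $q$. This gives $p=-\mu-\kappa y_1$. Condition (L2) follows from (10) as before.

**Step 3: the scale.** Each instruction multiplies $1+\|y\|_\infty+\|z\|_1$ by at most $2$ plus the sum of the absolute values of its coefficients. Hence all register values and read residuals, including the intermediate register values of Step 2, are at most $2^{\operatorname{poly}(\ell)}$ on every instance.

The numbers $h$, $B$ and $c$ have polynomial bit length and do not depend on $\kappa$. So one value $\kappa=2^{-\operatorname{poly}(\ell,L)}$ meets all the smallness conditions. After fixing it, we can choose $\Lambda=2^{\operatorname{poly}(\ell,L)}$ to satisfy (L1) and (L3). None of these choices involves $x$ or $A_1,\dots,A_d$. ∎

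### A.3. Proof of Lemma 4.3

**Loading.** Instruction 3 loads $r_i$. To load $A_{ij}A_{lj}$, write the value $1$ through row $l$ and column $j$. This lowers $r_i$ by $A_{ij}A_{lj}$. Read $r_i$, undo the write by writing $-1$, read $r_i$ again, and subtract. This uses two registers and restores $z$.

**Digitizing.** Let $\varrho=2^{-P}/(2n+1)$, and fix a shift $k\in\{0,\dots,2n\}$. For a coordinate $\xi_i$, start from
$$
w=\frac{\xi_i+Y}{4Y}+k\varrho\in[0,1).
$$
Write $[y]=1-(1-y_+)_+$ for clipping to $[0,1]$, and repeat $P$ times
$$
w\leftarrow2w,\qquad\mathsf b\leftarrow[1+(w-1)/\varrho],\qquad w\leftarrow w-\mathsf b .
$$
Unless the initial $w$ lies in $2^{-P}\mathbb Z+(-\varrho,0)$, this produces its first $P$ binary digits exactly. They encode a grid point within $4Y2^{-P}$ of $\xi_i$.

Modulo $2^{-P}$, the $2n+1$ shifted values are equally spaced at distance $\varrho$. So each coordinate is exceptional for at most one shift. At least $n+1$ shifts are therefore good for all coordinates.

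**Running the machine.** With polynomial overhead, we may assume that the machine has two binary stacks, pushes or pops at most one bit on each per step, and idles after halting. Encode a stack $\mathsf b_1\mathsf b_2\cdots$, listed from the top, as $\sum_i(2\mathsf b_i+1)4^{-i}$. The code lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$, according as the stack is empty, has top bit $0$, or has top bit $1$. Pushing and popping are the affine maps
$$
w\mapsto(w+2\mathsf b+1)/4,\qquad w\mapsto4w-2\mathsf b-1 .
$$
We push $\mathsf s$ onto one stack, followed by the extracted digits as they are produced.

A configuration $\mathsf c\in\mathbb R_+^3$ consists of an integer state and the two codes. The transition is affine on each of finitely many boxes $\mathcal B$, whose mutual $\ell_1$ distances are at least $1/4$. Let $\ell_{\mathcal B}$ be one coordinate of the transition on $\mathcal B$. For a large constant $C$, that coordinate equals
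$$
\sum_{\mathcal B}\big(\ell_{\mathcal B}(\mathsf c)-C\operatorname{dist}_1(\mathsf c,\mathcal B)\big)_+
$$
on every valid configuration. The distance to a box is a sum of six rectified affine functions. So a step takes a constant number of instructions and eight registers: six for the old and new configurations, and two for scratch.

After enough steps, pop the answer using $\mathsf b=[4w-2]$, and accumulate its value, which is affine in its digits. Call the result $o_k$. It lies in $\mathcal I$ for every good shift $k$.

**Taking the median.** A majority of $o_0,\dots,o_{2n}$ lie in $\mathcal I$, so their median does too. The sum of the $j$ largest values is
$$
\Sigma_j=\min_k\Big\{j\,o_k+\sum_{k'}(o_{k'}-o_k)_+\Big\},
$$
and the median is $\Sigma_{n+1}-\Sigma_n$. We recompute each $o_k$ whenever it is needed. Four further registers then suffice: one each for $o_k$, the inner sum, the running minimum and the result. The total is twelve registers and $O(n^2)$ runs of the machine. ∎

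### A.4. Proof of Lemma 4.4

By (5) and (6),
$$
\nabla\Phi(\hat\lambda)=x+\nu(\hat\lambda-\mathbf 1)-A\hat z .
$$
The optimality condition $\hat\lambda=\Pi(\hat\lambda-\nabla\Phi(\hat\lambda)/\nu)$ is the first claim.

Since $\Phi(\hat\lambda)\le\Phi(0)=\nu m/2$, the last sum in (5) is at most $2m$ at $\hat\lambda$. Suppose that $|A_j^\top\hat\lambda|>(1-\nu/2)\mu$. Then $\|A_j\|_2^2\ge\mu^2/(4m)$ and $(A_j^\top\hat\lambda)^2-\mu_1^2>\mu^2\nu/2$. The $j$-th term would exceed $\Gamma\mu^6\nu^2/(64m)=2m$, which is impossible.

With $\hat r=A\hat z-x$, we have
$$
F(\hat z)+\langle x,\hat\lambda\rangle=\sum_j\big(\mu|\hat z_j|+\hat z_jA_j^\top\hat\lambda\big)+\sum_i\big(|\hat r_i|-\hat r_i\hat\lambda_i\big).
$$
By (6), $\hat z_jA_j^\top\hat\lambda\le-\mu_1|\hat z_j|$. By the first claim, $\hat\lambda_i=\operatorname{sign}\hat r_i$ whenever $|\hat r_i|\ge2\nu$. Hence
$$
\mu\|\hat z\|_1-m\ \le\ F(\hat z)+\langle x,\hat\lambda\rangle\ \le\ \nu\mu\|\hat z\|_1+4m\nu .
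$$
As $\nu\le1/8$, this gives $\mu\|\hat z\|_1\le2m$. The right side is then at most $6m\nu$. ∎

### A.5. Proof of Lemma 4.5

List the pairs $(i,j)$ with $1\le i\le m$ and $1\le j\le d$ as $(i_k,j_k)$, for $k=1,\dots,N=md$. For positive semidefinite matrices $G=(G_1,\dots,G_d)$, and with $(i,j)=(i_k,j_k)$, define
$$
\varphi_k(\lambda;G)=(G_j)_{ii}\,\psi(\lambda^\top G_j\lambda),\qquad
\Psi_k(\lambda;G)=\Gamma(\lambda^\top G_j\lambda-\mu_1^2)_+(G_j\lambda)_i .
$$
For $0\le k\le N$, let
$$
\Phi_k(\lambda;G,r)=-\langle r,\lambda\rangle+\frac\nu2\|\lambda-\mathbf 1\|_2^2+\|a\|_2^2\,\psi\big((a^\top\lambda)^2\big)+\sum_{k'>k}\varphi_{k'}(\lambda;G).
$$
Since $\psi$ is convex and nondecreasing, $\Phi_k$ is $\nu$-strongly convex in $\lambda$.

**Exact writes preserve the minimizer.** Take $G_j=A_jA_j^\top$. Starting from $z^{(0)}=0$, obtain $z^{(k)}$ by writing $\Psi_k(\hat\lambda;G)$ through row $i_k$ and column $j_k$. Put $r^{(k)}=Az^{(k)}-x$. Then $\Phi_0(\cdot\,;G,r^{(0)})=\Phi$, and
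$$
r^{(k-1)}-r^{(k)}=A_{i_kj_k}\Psi_k(\hat\lambda;G)\,A_{j_k}=\nabla\varphi_k(\hat\lambda;G).
$$
So the change in the linear term compensates exactly for the deleted gradient:
$$
\nabla\Phi_k(\hat\lambda;G,r^{(k)})=\nabla\Phi(\hat\lambda)\quad\text{for all }k .
$$
Therefore $\hat\lambda$ minimizes every $\Phi_k(\cdot\,;G,r^{(k)})$ over the cube.

Summing the writes in column $j\ge1$ gives $z_j^{(N)}=\hat z_j$ by (6). The nonzero changes in one column all have the same sign. Hence $\|z^{(k)}\|_1\le2m/\mu$ for all $k$, by Lemma 4.4.

**Computing one write.** Let $Y=\lceil2m/\mu\rceil+2$ and $\zeta=4Y2^{-P}\le1$. Suppose that before stage $k$ the error $E_{k-1}=\|z-z^{(k-1)}\|_1$ is at most one. Then $\|\xi\|_\infty\le Y$.

The Turing machine receives $(d,a,\mu,\varepsilon,k,P)$ and approximations of $G$ and $r$ with entrywise error at most $\zeta$. It symmetrizes each matrix and adds $m\zeta$ times the identity. This gives positive semidefinite matrices $\tilde G_j$. It then finds a point $\tilde\lambda$ of the cube that minimizes $\Phi_{k-1}(\cdot\,;\tilde G,\tilde r)$ to within $\zeta$. It returns $\Psi_k(\tilde\lambda;\tilde G)$, rounded to accuracy $\zeta$.

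For the minimization we use the ellipsoid method (Grötschel et al., 1988, Chapter 4). It minimizes a convex function over the cube to additive error $\zeta$, in time polynomial in the description length and $\log(1/\zeta)$, provided that values and gradients at rational points are computable in polynomial time and are bounded on the cube by $2^{\operatorname{poly}}$. Our function is an explicit piecewise polynomial of bounded degree, so these conditions hold.

On the bounded sets in question, $\nabla\Phi_{k-1}$ and $\Psi_k$ are Lipschitz in all their arguments, with constant $2^{\operatorname{poly}(L)}$. A uniform perturbation of the gradient by $\epsilon'$ moves the minimizer of a $\nu$-strongly convex function by at most $\epsilon'/\nu$. A $\zeta$-minimizer is within $\sqrt{2\zeta/\nu}$ of the minimizer. Consequently, for some $C=2^{\operatorname{poly}(L)}$, every possible answer is within $C(E_{k-1}+\sqrt\zeta)$ of $\Psi_k(\hat\lambda;G)$.

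Lemma 4.3 gives instructions that leave such a number in $y_1$. We write it through row $i_k$ and column $j_k$. Then
$$
E_k+\sqrt\zeta\le(C+1)(E_{k-1}+\sqrt\zeta).
$$

A final stage minimizes $\Phi_N$ in the same way, and evaluates (6) for $j=0$ at $\tilde\lambda$. It leaves $y_1$ within $C(E_N+\sqrt\zeta)$ of $\hat z_0$.

Choose $P$ so that $\sqrt\zeta\le\eta(C+1)^{-N-1}$. Then all the errors are at most $\eta$, which also justifies the assumption $E_{k-1}\le1$. Both $P$ and the size of the program are $\operatorname{poly}(L,\log(1/\eta))$. ∎

### A.6. Proof of Theorem 1

Set
$$
\eta=\frac{\nu^2\min\{1,\mu\}}{8m},\qquad Y=\lceil2m/\mu\rceil+2,\qquad
\tau=\frac{Y+(Y+2)/\alpha_0}{\|a\|_1-\mu},
$$
where $\alpha_0=\min_ia_i$. Run the program of Lemma 4.5, and let $v$ be the resulting value of $y_1$. At this point $|v|\le Y$ and $\|r\|_\infty\le Y$. Append instructions that set
$$
y_1=\tau\|a\|_1+v+\tau\mu\,\Pi(v/\eta).
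$$
The choice of $\tau$ gives $y_1\ge(Y+2)/\alpha_0$.

Lemma 4.2 converts this program into moves that end with $z_0=0$ and $p=-\mu-\kappa y_1$. Append four more moves.

1. Primal$(1/\kappa)$ sets $z_0=y_1$. Every residual is now at least $\alpha_0y_1-Y\ge2$.
2. Dual$(\mathbf 1)$ therefore sets $\lambda=\mathbf 1$.
3. Primal$(\tau)$ sets $z_0=S_{\tau\mu}\big(v+\tau\mu\,\Pi(v/\eta)\big)$. This equals $v$ if $|v|\ge\eta$, and lies between $0$ and $v$ otherwise. Hence $\|z-\hat z\|_1\le3\eta$.
4. Dual$(\mathbf 1/\nu)$ sets $\lambda=\Pi(\mathbf 1+r/\nu)$. By Lemma 4.4, $\|\lambda-\hat\lambda\|_\infty\le3\eta/\nu$.

The whole sequence has polynomial length. It is $\Lambda$-legal on every instance for some $\Lambda=2^{\operatorname{poly}(L)}$. Apply Lemma 4.1 with accuracy $\eta/(d+1)$. The resulting schedule is admissible, and
$$
\|z^K-\hat z\|_1\le4\eta,\qquad\|\lambda^K-\hat\lambda\|_1\le\frac{4m\eta}\nu=\frac\nu2\min\{1,\mu\}.
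$$

By (3), $\|\lambda^K\|_\infty\le1$. Lemma 4.4 and the last estimate give $\|A^\top\lambda^K\|_\infty\le\mu$. So $\lambda^K$ is dual feasible.

Assumption 1 implies $\mu\le m$, so $F$ is $2m$-Lipschitz in the $\ell_1$ norm. Weak duality and Lemma 4.4 now give
$$
0\le F(z^K)-d^*(\lambda^K)\le6m\nu+8m\eta+\nu/2\le8m\nu=\varepsilon/2 .
$$

The last layer has $\beta^{K-1}\ge\mathbf 1/\nu$. By (3), $\|t^K\|_1\le2m\nu=\varepsilon/8$. Since $e^K=t^K-r^K$, the quantity $\mu\|z^K\|_1+\|e^K\|_1$ differs from $F(z^K)$ by at most $\varepsilon/8$. This proves the three inequalities.

Finally, all entries of the schedule lie between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$, and $\frac12\operatorname{Diag}(\theta^k)\preceq D_k\preceq\operatorname{Diag}(\theta^k)$. Hence each $V_k$, and therefore $V$, is at most $\operatorname{poly}(L)$. ∎

### A.7. Proof of Corollary 1

The padded instance has $2m+20\ge\mu+20$ rows, so Assumption 1 holds. Its objective is
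$$
\mu|z_0|+\mu\|z\|_1+\|z_0\mathbf 1+Az-x\|_1+(m+20)|z_0|\ \ge\ F(z),
$$
with equality at $z_0=0$. The first claim follows from Theorem 1.

Now let the system $Cv\le b$ have encoding length at most $\ell$. We use the standard size bounds for basic solutions and Farkas certificates (Schrijver, 1986, Chapter 10). They give a number $\Theta=2^{\operatorname{poly}(\ell)}$ with two properties. If the system is feasible, it has a solution with $\|v\|_1\le\Theta$. If it is infeasible, every $v$ violates some inequality by at least $1/\Theta$.

Choose an integer vector $b^-\le b$ of polynomial length such that $Cv\ge b^-$ whenever $\|v\|_1\le\Theta$. Then
$$
\|Cv-b\|_1+\|Cv-b^-\|_1-\|b-b^-\|_1=2\sum_i\operatorname{dist}\big((Cv)_i,[b_i^-,b_i]\big).
$$
Add $\|v\|_1/(2\Theta^2)$ to this function. The minimum is at most $1/(2\Theta)$ in the feasible case, and at least $2/\Theta$ otherwise.

Dividing by a power of two that depends only on $\ell$ brings all the data into $[-1,1]$. Up to a known constant, the result is an objective $F$, and accuracy $2^{-\operatorname{poly}(\ell)}$ separates the two cases.

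Each layer is piecewise affine, with rational coefficients of polynomial length. The iterates therefore have polynomial bit length, and the whole procedure runs in polynomial time. ∎

### A.8. Proof of Theorem 2

**Step 1: sensitivity to the input.** We adapt the usual reflection argument for splitting methods (Lions and Mercier, 1979). Run (2) from the same point on two inputs whose difference is $w$. In this step, $z$, $e$ and $\lambda$ denote the differences between the two runs.

After each layer, the negative multiplier of either run is a subgradient of $\|\cdot\|_1$ at its error variable. Hence $\lambda_ie_i\le0$ for every $i$. This also holds initially, when the differences vanish.

Fix a layer with parameters $\theta,\beta,D$, and mark its outputs by $+$. Equip pairs with the Hilbert norm
$$
\|(z,s)\|^2=z^\top Dz+\|s\|_{1/\beta}^2 .
$$
Define
$$
\Omega=(z,\ \lambda-\beta\circ e),\qquad
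W=\big(z,\ -\lambda-\beta\circ(e-w)\big),\qquad
U=(z^+,\ \beta\circ Az^+).
$$
Monotonicity of the subdifferential in the $z$-step gives
$$
\langle z^+,D(z-z^+)\rangle-\big\langle Az^+,\ \lambda+\beta\circ(Az^++e-w)\big\rangle\ge0 .
$$
This says that $\langle U,W-U\rangle\ge0$. Consequently $\|U\|\le\|W\|$ and $\|2U-W\|\le\|W\|$. Since $\lambda_ie_i\le0$, we also have $\|W\|\le\|\Omega\|+\|w\|_\beta$.

The multiplier update gives
$$
\Omega^+:=(z^+,\ \lambda^+-\beta\circ e^+)=\tfrac12\Omega+\tfrac12(2U-W)-\tfrac12(0,\ \beta\circ w).
$$
Together with $\|U\|=\|z^+\|_\theta$, these facts yield
$$
\|\Omega^+\|\le\|\Omega\|+\|w\|_\beta,\qquad\|z^+\|_\theta\le\|\Omega\|+\|w\|_\beta. \tag{11}
$$

In layer $k$,
$$
\|\Omega\|^2=\|(z,e,\lambda)\|_{H_k}^2-2\langle\lambda,e\rangle .
$$
The last term is nonnegative and does not depend on the parameters. So passing to the parameters of the next layer multiplies $\|\Omega\|$ by at most $\exp(V_k/2)$. The last block of $H_k$ also gives $\beta^k\le\exp(V)\beta^{K-1}$. Starting from $\Omega=0$ and iterating (11), we obtain
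$$
\|z^K\|_{\theta^{K-1}}\le K\exp(V)\,\|w\|_{\beta^{K-1}}. \tag{12}
$$

**Step 2: the instance.** Put $\rho=2\varepsilon\le1/2$, and take $A_0=\mathbf 1$ and
$$
A_1=\tfrac12(1+\rho,\,-1-\rho,\,1-\rho,\,-1+\rho,\,0,\dots,0)^\top .
$$
Let $A_2$ be the same vector with $\rho$ replaced by $-\rho$. The two inputs are $x=A_1$ and $x=A_2$.

For $x=A_1$ and any point $z$, write $s_1=z_1+z_2-1$ and $s_2=z_1-z_2-1$. Pairing the first four rows gives
$$
F(z)\ge\mu|1+s_1|+|s_1+\rho s_2|+|s_1-\rho s_2|\ge\mu|1+s_1|+|s_1|+\rho|s_2|\ge\mu+\rho|s_2| .
$$
The value $\mu$ is attained at $z=(0,1,0)$. Hence every $\varepsilon$-minimizer has $z_1-z_2\ge1/2$. By symmetry, every $\varepsilon$-minimizer for $x=A_2$ has $z_1-z_2\le-1/2$. The difference $z^K$ of the two outputs therefore satisfies $(z_1^K)^2+(z_2^K)^2\ge1/2$.

Let $\bar\beta=\sum_{i=1}^4\beta_i^{K-1}$. The first four entries of $A_1$ and $A_2$ have absolute value at least $1/4$. So admissibility implies $\theta_j^{K-1}\ge\bar\beta/16$ for $j=1,2$. Also $\|w\|^2_{\beta^{K-1}}=\rho^2\bar\beta$. Substituting into (12) gives
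$$
\sqrt{\bar\beta/32}\le K\exp(V)\,\rho\sqrt{\bar\beta}.
$$
Therefore $K\exp(V)\ge1/(8\sqrt2\,\varepsilon)\ge1/(12\varepsilon)$. ∎
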